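# Continuous Upper Confidence Trees with Unbounded Horizon – Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial Upper Confidence Trees (PUCT) combine double progressive widening with polynomial exploration. Auger, Couëtoux and Teytaud analysed them for bounded horizon, and left open the case of cyclic Markov Decision Processes with unbounded horizon. We show that consistency fails there. Let the action widening, state widening and exploration coefficients be any constants $\alpha,\beta,e\in(0,1)$ with $\alpha+e<1$. We construct an undiscounted process with rewards in $[0,1]$ on which, almost surely, the estimate of PUCT eventually stays a fixed amount above the optimal value. On a variant, PUCT eventually always recommends a suboptimal action. The error that we prove is small in general, but it tends to 1 on suitable examples as $\beta\to0$. We also give a repair. Let the coefficients depend on the depth $d$, with $\alpha_d$ convergent and with $\beta_d$, $1-\beta_d$, $e_d$ and $1-\alpha_d-e_d$ bounded away from zero. Then PUCT is consistent on all processes whose random plays terminate if and only if $\alpha_d\to0$.

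**Keywords:** Upper Confidence Trees, Double Progressive Widening, Unbounded Horizon, Counterexample

## 1 Previous Work and Outline of the Paper

Upper Confidence Trees [7] were designed for finitely many actions. Double progressive widening [5] adapts them to continuous problems: a node visited $n$ times may only have $n^x$ children, for some $x<1$, so most visits reuse an action or a transition sampled earlier. The technique is also used in partially observable problems [14].

Auger, Couëtoux and Teytaud [2] gave a consistency analysis for a version with polynomial exploration, called PUCT, which only needs a simulator and an action sampler. They assume a bounded horizon. Their conclusion names possibly cyclic Markov Decision Processes (MDP) with unbounded horizon as one of two main limitations. This paper settles what happens in that case for constant coefficients, and for a large class of depth-dependent ones.

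To our knowledge, later analyses of polynomial exploration also fix the depth of the tree. This is so for finite action spaces [12], for partitions of continuous action spaces [10, 6], and for continuous observations [8]. The lower bounds of [4, 11] show that tree search can need a huge number of episodes on a finite chain. They concern the time before convergence, whereas we show that the error need not vanish at all. Tree search has been applied to unbounded reachability in finite MDP [1], in combination with dynamic programming bounds.

Two known phenomena lie behind our example. Optimizing over a reused sample gives an optimistic value [9, 13], and a cycle can keep an upper bound on the value from decreasing [3]. Neither implies the result. PUCT averages rewards that it has actually observed. It takes no maximum of estimates, and its adaptive sampling could bias them in either direction. Moreover, the error created at any fixed depth tends to zero. We show that a positive error is always present at the receding frontier of the tree, and that the search carries it back to the root.

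Sections 2 and 3 specify the setting and the algorithm. Section 4 states the results. Section 5 gives two deterministic bounds, Sections 6 and 7 prove the negative results, and Section 8 proves the positive one. Section 9 concludes. The proofs use no theorem of [2].

## 2 Specification of the Unbounded Horizon Setting

An MDP has measurable state and action spaces, a transition kernel $P(\cdot|z,a)$, and an action sampler, which is a probability kernel from states to actions. Some states $z$ are terminal and carry a reward $g(z)\in[0,1]$. There is no other reward.

**Termination hypothesis.** From every state, playing actions drawn from the sampler leads to a terminal state almost surely.

We assume this throughout. It ensures that every episode of PUCT ends.

For a measurable function $\varphi$ from states to $[0,1]$, set $B\varphi(z)=g(z)$ if $z$ is terminal, and otherwise

$$B\varphi(z)=\operatorname*{ess\,sup}_a\int\varphi(z')\,dP(z'|z,a),$$

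where the essential supremum refers to the sampler. Let $V_0$ and $U_0$ equal $g$ on terminal states, and respectively 0 and 1 elsewhere. Then $V_H=B^HV_0$ increases to a limit $V^*$, and $U_H=B^HU_0$ decreases to a limit $U^*\ge V^*$. Monotone convergence gives $BV^*=V^*$.

We call $V^*$ the optimal value. If there are countably many actions and all can be sampled, it is the usual optimal expected reward, an endless play being worth 0.

**The examples.** Fix an integer $J\ge0$ and $\delta\in(0,\frac12]$. The *lottery* is a transition to a terminal state whose reward is 1 with probability $\delta$ and 0 otherwise. We use two kinds of states.

- *Corridor states* $C_J,\dots,C_1$. Every action leads from $C_j$ to $C_{j-1}$ if $j\ge2$, and from $C_1$ to the lottery.
- *Waiting states* $s_L$, for $L\in\{0,1,\dots,\infty\}$. The sampler returns *play* or *wait*, each with probability $\frac12$. Play leads to $C_J$, or directly to the lottery if $J=0$. Wait leads to $s_{L-1}$, with $\infty-1=\infty$. In $s_0$, wait has the same effect as play.

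The process $\mathrm{Loop}(J,\delta)$ starts in $s_\infty$. The process $\mathrm{Deadline}(J,\delta)$ starts in a state whose actions are the integers $L\ge0$. Action $L$ leads to $s_L$, and the sampler satisfies $\mathbb P(L\ge l)=1/(l+1)$. This second process has no cycle, and all its plays are finite.

In both processes every non-terminal state and every action has value $\delta$. The regularity hypothesis of [2], a lower bound on the probability of sampling a nearly optimal action, thus holds trivially.

As in [2], each call to the sampler or the simulator creates a new node. To make the samples distinct, one may attach to each state and action an independent uniform label with no effect on the dynamics.

## 3 Specification of the Algorithm

Decision nodes carry states and have integer depth, the root $r$ having depth 0. Their children are random nodes, which carry state–action pairs. Nodes with a terminal state are leaves.

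A *schedule* is a sequence $(\alpha_d,\beta_d,e_d)_{d\ge0}$ in $(0,1)^3$ with $\alpha_d+e_d<1$. Decision nodes of depth $d$ use $\alpha=\alpha_d$ and $e=e_d$, and their children use $\beta=\beta_d$. In [2], $\alpha_d$ and $\beta_d$ are written $\alpha^D_d$ and $\alpha^R_{d+1/2}$.

> **PUCT [2].** Each episode goes from the root to a leaf, whose reward is credited to all nodes on the path.
>
> *Visit number $t$ to a decision node.* If $\lfloor t^\alpha\rfloor>\lfloor(t-1)^\alpha\rfloor$, sample an action and move to the new child. Otherwise select the child with the highest score $\hat V+\sqrt{t^e/m}$, where $m$ is its number of previous visits and $\hat V$ is its average reward.
>
> *Visit number $t$ to a random node.* If $\lfloor t^\beta\rfloor>\lfloor(t-1)^\beta\rfloor$, sample a transition and move to the new child. Otherwise select the least visited child.
>
> The recommended action is that of the most visited child of the root.

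Children are numbered in order of creation. Ties, which [2] does not specify, go to the oldest child.

We draw in advance an infinite sequence of independent children for each non-leaf node. What happens below a node $u$ then depends only on its subtree and on its own number of visits. So the total reward $S_u(n)$ of its first $n$ visits is defined for every $n$, whether or not these visits take place. Put $\hat V_u(n)=S_u(n)/n$. Given the state or state–action pair of a node, the sequences $S_i(\cdot)$ of its children are independent and identically distributed. Probabilities concerning a node are always conditional on its depth and on its state or state–action pair.

We call the rule used at random nodes the *balanced rule*. When it is run with widening coefficient $x$, we write $c_i^x(n)$ for the number of visits to child $i$ among the first $n$. These numbers are deterministic.

## 4 Main Results

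**Definition 1 (from [2]).** A property of $n$ is *exponentially sure* (e.s.) if it fails with probability at most $C\exp(-hn^\eta)$, for some positive constants $C,h,\eta$.

Such a property holds almost surely for all large $n$.

**Definition 2 (Regular schedule).** For $\lambda\in(0,\frac13]$, a schedule is *$\lambda$-regular* if, for all $d$,

$$\lambda\le\beta_d\le1-\lambda,\qquad e_d\ge\lambda,\qquad\alpha_d+e_d\le1-\lambda.$$

Every constant schedule satisfies the hypotheses of the next theorem for some $\lambda$.

**Theorem 1 (Inconsistency).** *For every $\lambda\in(0,\frac13]$ there are $J$ and $\delta>0$ with the following property. For every $\lambda$-regular schedule with $\alpha_d\ge\lambda$ for all $d$, on both $\mathrm{Loop}(J,\delta)$ and $\mathrm{Deadline}(J,\delta)$,*

$$\hat V_r(n)\ge V^*(r)+2\delta^2\quad\text{e.s. in }n.$$

**Corollary 1 (Wrong recommendation).** *With the same hypotheses, consider a new initial state with two equally likely actions. Action* safe *ends the process with reward $\delta+\delta^2$. Action* enter *leads to $s_\infty$, and is therefore suboptimal. Almost surely, PUCT recommends* enter *for all large $n$, and the fraction of episodes that use* safe *tends to 0.*

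The error in Theorem 1 is small. With slow state widening it is almost as large as possible, even without a corridor.

**Theorem 2 (Large error).** *Fix $\alpha,e>0$ with $\alpha+e<1$, as well as $\delta\in(0,\frac12]$ and $\varepsilon>0$. For every sufficiently small $\beta>0$, PUCT with the constant schedule $(\alpha,\beta,e)$ satisfies $\hat V_r(n)\ge1-\varepsilon$ e.s. on $\mathrm{Loop}(0,\delta)$, although $V^*(r)=\delta$.*

**Theorem 3 (Bounds on the limit).** *For every MDP satisfying the termination hypothesis and every schedule, almost surely,*

$$V^*(r)\le\liminf_n\hat V_r(n)\le\limsup_n\hat V_r(n)\le U^*(r).\tag{1}$$

*If the schedule is $\lambda$-regular and $\bar\alpha=\limsup_d\alpha_d$, then also, almost surely,*

$$\limsup_n\hat V_r(n)\le V^*(r)+C\,2^{-\lambda^2/(6\bar\alpha)}.\tag{2}$$

*Here $C$ depends only on $\lambda$, and the last term is 0 if $\bar\alpha=0$.*

For instance, if each transition ends the process with probability at least $1-\gamma>0$, then $U_H-V_H\le\gamma^H$, and every schedule is consistent by (1). Theorems 1 and 3 together give the following criterion.

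**Corollary 2.** *Consider a $\lambda$-regular schedule for which $\alpha_d$ converges. Then $\hat V_r(n)\to V^*(r)$ almost surely on every MDP satisfying the termination hypothesis if and only if $\alpha_d\to0$.*

Indeed, if the limit is positive, then $\inf_d\alpha_d>0$, and Theorem 1 applies with a smaller $\lambda$.

The proof of Theorem 1 has two parts. Section 6 shows that a long corridor is overestimated for all numbers of visits in a window $[\delta^{-2},\delta^{-K}]$, with $K$ as large as we wish. Section 7 shows that the waiting action extends such a window to infinity.

## 5 From Children to Parents

The first lemma is close to Corollary 2 of [2]. The second is a variant of the lower bound argument in Lemma 4 of [2].

**Lemma 1 (Balanced counts are small).** *Let $x\in(0,1)$ and $x'=\min(x,1-x)$. For $1\le t\le n$,*

$$\frac t{\lfloor t^x\rfloor}\le n^{1-x}(1+2n^{-x'}).$$

*Consequently $c_i^x(n)\le n^{1-x}(1+3n^{-x'})\le4n^{1-x}$ for every $i$.*

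*Proof.* For $y\ge1$ we have $y/\lfloor y\rfloor\le1+2/y$. Hence $t/\lfloor t^x\rfloor\le t^{1-x}+2t^{1-2x}$, and $t^{1-2x}\le\max(1,n^{1-2x})=n^{1-x-x'}$. If the last visit to child $i$ occurs at time $t$, this child had at most $t/\lfloor t^x\rfloor$ previous visits. Adding 1 gives the second bound. □

**Lemma 2 (One good child is enough).** *Let $z$ be a non-leaf decision node and $y\le1$. Suppose that some child $i\le n^{\alpha/2}$ satisfies $\hat V_i(m)\ge y$ for all integers $m\in[n^{e/2},n]$. Then*

$$\hat V_z(n)\ge y-4n^{-(1-\alpha-e)/2}.$$

*Proof.* We may assume $y\ge0$. Child $i$ exists after visit $\lceil\sqrt n\rceil$. At all later times up to $n$ its score is at least $y$: either the hypothesis applies, or it has fewer than $n^{e/2}$ visits and its exploration term is at least 1.

Let $j$ be a child visited after time $\lceil\sqrt n\rceil$, with $n_j$ visits in total. If $n_j\ge2$, its score at its last selection was at least $y$. Therefore

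$$S_j(n_j)\ge y(n_j-1)-\sqrt{n^en_j},$$

which also holds if $n_j=1$. There are at most $n^\alpha$ such children, and together they have at least $n-2\sqrt n$ visits. Summing and using the Cauchy–Schwarz inequality,

$$S_z(n)\ge yn-2\sqrt n-n^\alpha-n^{(1+\alpha+e)/2}.\qquad\square$$

## 6 From One Winning Leaf to a Biased Corridor

In this section the schedule is $\lambda$-regular with $\alpha_d\ge\lambda$, and $J\ge1$. No constant depends on the depth of the node considered.

A *play node* is a random node whose action is play. Its subtree is deterministic, except for the independent rewards of the leaves. Let $u$ be a node of this subtree and $\ell$ a leaf below $u$. The *$\ell$-run* is the run of PUCT from $u$ in which $\ell$ has reward 1 and all other leaves have reward 0. Let $v_u(\ell,n)$ be the number of visits to $\ell$ among the first $n$ visits to $u$ in the $\ell$-run, and put

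$$T_u(n)=\sum_\ell v_u(\ell,n).$$

To first order in $\delta$, the mean of $S_u(n)$ is $\delta T_u(n)$. We first show that $T_u(n)$ exceeds $n$. We then treat numbers of visits far beyond the range of this approximation.

### 6.1 A Lone Winner Is Never Visited Less Often

**Lemma 3.** *Suppose that all children of a decision node, except possibly child $i$, return only zero rewards. Then child $i$ receives at least $c_i^\alpha(n)$ of the first $n$ visits.*

*Proof.* Denote the $k$-th visit to child $j$ by the pair $(k,j)$, and order pairs lexicographically. A pair is *available* at time $t$ if its child is created at or before $t$ and the visit has not been made before $t$. The balanced rule always makes the smallest available pair.

PUCT creates children at the same times. It also makes the smallest available pair when it creates a child, or when it selects a child $j\ne i$. Indeed, a child with average 0 can only win the comparison of scores if it is the oldest among the least visited.

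Fix $k$, and let $\mathcal P$ be the set of pairs that are at most $(k,i)$. As long as PUCT has not made $(k,i)$, its visits to child $i$ belong to $\mathcal P$. During this period, both rules therefore make a pair of $\mathcal P$ whenever one is available. So they have the same number of available pairs of $\mathcal P$ at each time of this period.

Suppose that the balanced rule makes $(k,i)$ at time $t$, and that PUCT has not made it earlier. For the balanced rule it is the only available pair of $\mathcal P$. Hence PUCT also has exactly one, which must be $(k,i)$, and makes it at time $t$. □

The function $v_u(\ell,\cdot)$ is non-decreasing. So for every non-leaf node $u$ of the subtree, with widening coefficient $x$,

$$T_u(n)\ge\sum_iT_i\big(c_i^x(n)\big).\tag{3}$$

At a leaf $T_u(n)=n$. It follows that $T_u(n)\ge n$ everywhere.

### 6.2 Some Lone Winner Is Visited More Often

**Lemma 4.** *There is $n_0$, depending only on $\lambda$, such that $T_z(n)\ge n+1$ for every node $z$ with state $C_1$ and every $n\ge n_0$.*

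*Proof.* Asymptotic notation refers to $n\to\infty$, uniformly for fixed $\lambda$. Let $w$ be a child of $z$ with the largest balanced count $c=c_w^\alpha(n)\ge n^{1-\alpha}$. Put

$$A=3/\lambda,\qquad h=\lfloor c^{1-\beta}/4\rfloor,\qquad D=\lceil Ac^{1-\beta}\rceil.$$

Both $h$ and $D$ tend to infinity and are $o(c)$.

**First step: some leaf $\ell$ of $w$ receives at least $h$ of the first $c-h$ visits to $w$, and one of the visits $c+1,\dots,c+D$.**

Call a visit to $w$ *high* if it goes to a leaf that already has at least $h$ visits. At a high visit, all existing leaves have at least $h$ visits. Let $t_1=c-h$, and let $t_0$ be the last high visit up to $t_1$, with $t_0=0$ if there is none.

The visits in $(t_0,t_1]$ go to leaves created after $t_0$, at most $h$ to each. Since $t_1\ge3c/4$,

$$t_1-t_0\le h(t_1^\beta-t_0^\beta+1)\le ht_1^{\beta-1}(t_1-t_0)+h\le\tfrac13(t_1-t_0)+h.$$

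Thus $t_0\ge c-3h>0$. The number of leaves created in $(t_0,c+D]$ is then at most

$$\beta(D+3h)(c-3h)^{\beta-1}+1\le\beta(A+1)+1+o(1)\le A-1+o(1).$$

By Lemma 1, each has at most $(1+o(1))c^{1-\beta}$ visits at time $c+D$. Together they have fewer than $D$ visits. So one of the visits $c+1,\dots,c+D$ goes to a leaf $\ell$ that existed at time $t_0$, as required.

**Second step: in the $\ell$-run, $w$ receives at least $c+D$ of the first $n$ visits to $z$.**

Suppose not. Let $t\le n$ be the time at which the balanced rule would visit $w$ for the $c$-th time, and let $k=\lfloor t^\alpha\rfloor$. Then $k\to\infty$ and $t>k(c-1)$. In the $\ell$-run, one of the $k-1$ other children therefore has, at time $t$, at least

$$c-1-\frac D{k-1}\ge c-h+1$$

visits. At some time $t'\le n$, this child was selected with a score of at most $\sqrt{t'^e/(c-h)}$.

The score of $w$ at time $t'$ was no larger. Hence $w$ had at least $c-h$ visits, and its total reward was at least $h$ by the first step. Comparing the two scores gives

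$$\frac h{c+D}\le n^{e/2}\left(\frac1{\sqrt{c-h}}-\frac1{\sqrt{c+D}}\right)=O\big(n^{e/2}c^{-1/2}c^{-\beta}\big).$$

The left side is asymptotic to $c^{-\beta}/4$, while $n^{e/2}c^{-1/2}\le n^{-\lambda/2}$. This is a contradiction for large $n$.

So $\ell$ is visited strictly more often in its own run than if $z$ used the balanced rule. By Lemma 3, every other leaf is visited at least as often in its own run as under that rule. The counts under that rule sum to $n$. □

### 6.3 The Gain Survives for Polynomially Many Visits

Give *height* 0 to the nodes with state $C_1$, height 1 to their parents, and so on. Random nodes have odd height, and a play node has height $2J-1$. Set

$$\rho=\lambda/20\le1/60,\qquad\sigma=\delta^\rho,\qquad\omega=\sigma^4.$$

Define $R_0=1/\sigma$. For $k\ge1$, let $R_k=(R_{k-1}/4)^{1/(1-\lambda)}$ if $k$ is odd, and $R_k=R_{k-1}$ if $k$ is even. By Lemma 1, if a node of height $k\ge1$ has at most $R_k$ visits, then its children have at most $R_{k-1}$ each. In particular, every leaf below it has at most $1/\sigma$ visits, whatever the rewards.

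For $n\ge1$ put

$$G_k(n)=(1+\sigma)n-\sigma n_0\,n^{1-\lambda^k},\qquad F_k(n)=G_k(n)-(k+1)\sigma^2n.$$

Suppose that $n$ is a sum of at most $n^{1-\lambda}$ positive integers $n_i$. For $a\in(0,1]$, concavity gives $\sum_in_i^{1-a}\le n^{1-\lambda a}$. With $a=\lambda^{k-1}$ we get

$$\sum_iG_{k-1}(n_i)\ge G_k(n),\qquad\sum_iF_{k-1}(n_i)\ge F_k(n)+\sigma^2n.\tag{4}$$

We have $G_0(n)\le n$ for $n\le n_0$, and $G_0(n)\le n+1$ for $n\le R_0$. Lemma 4, (3) and (4) then give, by induction on the height $k$ of $u$,

$$T_u(n)\ge G_k(n)\qquad(1\le n\le R_k).\tag{5}$$

**Lemma 5 (The first order gain persists).** *Let $\delta$ be small enough in terms of $\lambda$ and $J$. For every node $u$ of height $k\le2J-1$ and every $1\le n\le R_k$,*

$$\mathbb E\exp(-\omega S_u(n))\le\exp(-\omega\delta F_k(n)).$$

*Proof.* We use induction on $k$. Asymptotic notation now refers to $\delta\to0$. Note that $F_k(n)\le G_k(n)\le2n$.

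**Case 1: $n\le\delta^{-1/2}$.** This case covers $k=0$.

For a leaf $\ell$ with $v_u(\ell,n)\ge1$, let $E_\ell$ be the event that $\ell$ has reward 1 and that all other leaves reached in the first $n$ visits of the $\ell$-run have reward 0. Its probability is at least $\delta(1-\delta)^n\ge\delta(1-\sqrt\delta)$.

On $E_\ell$ the actual run agrees with the $\ell$-run for $n$ visits. So $S_u(n)=v_u(\ell,n)$, and $\ell$ is the only winning leaf reached. In particular the events $E_\ell$ are disjoint. Using $\omega v_u(\ell,n)\le\sigma^3$ and (5),

$$1-\mathbb E\exp(-\omega S_u(n))\ge\omega\delta(1-\sqrt\delta)(1-\sigma^3)\,T_u(n)\ge\omega\delta\big(1-\tfrac12\sigma^2\big)G_k(n)\ge\omega\delta F_k(n).$$

The claim follows from $1-y\le\exp(-y)$.

**Case 2: $u$ is a random node.** The children are independent and their counts are deterministic. The induction hypothesis and (4) give the claim.

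In the two remaining cases, $u$ is a decision node and $n>\delta^{-1/2}$. Write $x=n^{1-\alpha}$.

**Case 3: $x\ge\delta^{-3/2}$.** The vector of counts of the children is random, but it takes at most $n^{n^\alpha}$ values. Bound $\exp(-\omega S_u(n))$ by the sum of $\exp(-\omega\sum_iS_i(n_i))$ over all these values $(n_i)$. Independence, the induction hypothesis and (4) give

$$\mathbb E\exp(-\omega S_u(n))\le\exp\big(n^\alpha\log n-\omega\delta F_k(n)-\sigma^6\delta n\big).$$

This suffices, because $\sigma^6\delta x\ge\delta^{5/4}x\ge x^{1/6}\ge n^{\lambda/6}\ge\log n$.

**Case 4: $x<\delta^{-3/2}$.** We show that the counts are almost balanced unless the total reward is already large. Put $\tau=\sigma^3$, so that $n^{-\lambda}\le\sigma^{10}=o(\tau)$. Define

$$n'=\lfloor(1-2\tau/\lambda)n\rfloor,\qquad I=\lfloor n'^\alpha\rfloor,\qquad m=\lceil(1-\tau)x\rceil,\qquad S^*=\frac{\tau n}{4\sqrt x}.$$

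We claim that, for all values of the rewards,

$$S_u(n)\ge\min\Big(S^*,\ \sum_{i\le I}S_i(m)\Big).\tag{6}$$

This is clear if each of the first $I$ children receives at least $m$ visits. Suppose that one of them does not. Then, at each selection time $t\le n$, the smallest current count $q$ is at most $(1-\tau)x$. For $t>n'$, this is because that child already exists. For $t\le n'$, Lemma 1 gives

$$q\le n'^{\,1-\alpha}(1+2n'^{-\lambda})\le x(1-2\tau)(1+o(\tau))\le(1-\tau)x.$$

Consider a child $j$ with final count $n_j=p+1\ge2$. At its last selection, its score was at least that of a least visited child. Since $t^e\ge1$ and $p\ge q$,

$$S_j(p)\ge p\left(\frac1{\sqrt q}-\frac1{\sqrt p}\right)\ge\frac{p-q}{2\sqrt q}.$$

Thus $n_j\le(1-\tau)x+1+2\sqrt x\,S_j(n_j)$, which also holds if $n_j=1$. Summing over $j$,

$$n\le(1-\tau)n+n^\alpha+2\sqrt x\,S_u(n).$$

As $n^\alpha\le\tau n/2$, we obtain $S_u(n)\ge S^*$. This proves (6).

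We now estimate the two terms of (6). From $x<\delta^{-3/2}$ we get $S^*\ge4\delta n$. From $x\le n$ we get $\omega S^*\ge\sigma^7\delta^{-1/4}/4\ge2\delta^{-1/8}$. Hence

$$\omega S^*\ge\omega\delta F_k(n)+\delta^{-1/8}.$$

Next, $I\le n^\alpha$, $m\le x$ and $Im=(1-O(\tau))n$. With $a=\lambda^{k-1}$ we have $Im^{1-a}\le nx^{-a}\le n^{1-\lambda^k}$. Therefore

$$IF_{k-1}(m)\ge F_k(n)+\sigma^2n-O(\tau)n\ge F_k(n)+\tfrac12\sigma^2n.$$

Finally $\omega\delta\sigma^2n/2\ge\delta$. By (6), independence and the induction hypothesis,

$$\mathbb E\exp(-\omega S_u(n))\le\exp(-\omega\delta F_k(n))\,\big(\exp(-\delta^{-1/8})+\exp(-\delta)\big).$$

The last factor is at most 1 for small $\delta$. □

**Corollary 3 (A long window of overestimation).** *For every $K>2$ there is $J=J(\lambda,K)$ such that the following holds for all $\delta$ small enough in terms of $\lambda$ and $K$. Every play node $w$ satisfies, with probability at least $\frac12$,*

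$$\hat V_w(m)\ge\delta+\tfrac12\delta^{1+\rho}\quad\text{for all integers }m\in[\delta^{-2},\delta^{-K}].$$

*Proof.* The number $R_{2J-1}$ is a positive constant, depending on $\lambda$ and $J$, times $\delta^{-\rho(1-\lambda)^{-J}}$. Choose $J$ with $\rho(1-\lambda)^{-J}>K$. For small $\delta$, Lemma 5 applies on the whole window, and there $F_{2J-1}(m)\ge(1+3\sigma/4)m$. Markov's inequality gives

$$\mathbb P\big(S_w(m)<\delta(1+\sigma/2)m\big)\le\exp(-\sigma^5\delta m/4)\le\exp(-\delta^{-1/2}).$$

A union bound over at most $\delta^{-K}$ values of $m$ finishes the proof. □

## 7 From the Corridor to the Loop

The error of the corridor eventually disappears, since its horizon is bounded. However, a waiting step divides the visits among many successors. Enough waiting steps bring any number of visits back into the window, and PUCT finds these steps because they look profitable.

### 7.1 Waiting Extends a Window to Infinity

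In this subsection we only assume $\alpha_d,e_d\ge\lambda$, $\alpha_d+e_d\le1-\lambda$ and $\beta_d\le1-\lambda$, and we allow $J=0$. Put

$$\mu=\lambda^2/4,\qquad\kappa=\frac5{2^\mu-1}.$$

Given $y\le1$, $q\in(0,\frac12]$ and $N\ge1$, define

$$y_\infty=y-(\kappa+4)N^{-\mu^2},\qquad y_n=y_\infty+\kappa n^{-\mu},\qquad p(n)=\exp(-qn^{\lambda/2}/4).$$

Then $y_n$ decreases in $n$, and $y_{n/2}-y_n=5n^{-\mu}$. For $n\ge N^\mu$ we have $y_n\le y-4N^{-\mu^2}$. Choose $N_*(\lambda,q)$ so that $n^2p(n^\mu)\le\frac12$ and $n^\mu\le n/2$ for all $n\ge N_*$.

**Lemma 6 (Propagation).** *Let $N\ge N_*(\lambda,q)$ satisfy $N^{\beta_d}\ge8$ for all $d$. Suppose that every play node $w$ satisfies, with probability at least $q$,*

$$\hat V_w(m)\ge y\quad\text{for all integers }m\in[N^{\mu^2},N].\tag{7}$$

*Then the following hold at every depth and for every $L\le\infty$.*

*(a) If $z$ has state $s_L$ and $N^\mu\le n\le2^LN$, then $\hat V_z(n)\ge y_n$ with probability at least $1-p(n)$.*

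*(b) If $w$ is a random node leading to $s_L$ and $N<n\le2^{L+1}N$, then with probability at least $1-n^2p(n^\mu)$,*

$$\hat V_w(m)\ge y_{n/2}-n^{-\mu}\quad\text{for all integers }m\in[n^{\lambda/2},n].\tag{8}$$

*Proof.* We use strong induction on $n$, simultaneously for all depths and all $L$.

**Proof of (a) for $n\le N$.** Consider the first $\lfloor n^{\alpha/2}\rfloor\ge n^{\lambda/2}/2$ children of $z$. Each is, independently and with probability at least $q/2$, a play node satisfying (7). So at least one of them is, with probability at least $1-p(n)$. As $n^{e/2}\ge n^{\lambda/2}\ge N^{\mu^2}$, Lemma 2 gives

$$\hat V_z(n)\ge y-4n^{-\lambda/2}\ge y-4N^{-\mu^2}\ge y_n.$$

**Proof of (b).** Apply (a) to each of the first $n$ children $j$ of $w$ and to each integer $t\in[n^\mu,n/2]$. With probability at least $1-n^2p(n^\mu)$, all these pairs satisfy $\hat V_j(t)\ge y_{n/2}$.

Let $m\in[n^{\lambda/2},n]$. After $m$ visits to $w$, each child has at most $4n^{1-\beta}\le n/2$ visits. The children with fewer than $n^\mu$ visits account for a fraction at most

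$$m^{\beta-1}n^\mu\le n^{\mu-\lambda^2/2}=n^{-\mu}$$

of the visits. All other children have average at least $y_{n/2}$. Since rewards are non-negative and $y_{n/2}\le1$, this gives (8).

**Proof of (a) for $n>N$.** Here $L\ge1$. By (b) for $L-1$, each child of $z$ is, independently and with probability at least $\frac14\ge q/2$, a wait node satisfying (8). With probability at least $1-p(n)$, one of the first $\lfloor n^{\alpha/2}\rfloor$ children is such a node. Lemma 2 then gives $\hat V_z(n)\ge y_{n/2}-5n^{-\mu}=y_n$. □

### 7.2 Conclusion of the Proofs

*Proof of Theorem 1.* Apply Corollary 3 with $K=2/\mu^2$. Set

$$N=\delta^{-K},\qquad q=\tfrac12,\qquad y=\delta+\tfrac12\delta^{1+\rho}.$$

Then $N^{\mu^2}=\delta^{-2}$. For $\delta$ small enough in terms of $\lambda$, all hypotheses of Lemma 6 hold, and

$$y_\infty=\delta+\tfrac12\delta^{1+\rho}-(\kappa+4)\delta^2\ge\delta+2\delta^2.$$

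Part (a) with $L=\infty$ proves the theorem for $\mathrm{Loop}(J,\delta)$.

For $\mathrm{Deadline}(J,\delta)$, let $n>N$. A child of the root has $L\ge\log_2n$ with probability at least $1/(2+\log_2n)$. In that case it satisfies (8) with probability at least $\frac12$, by (b). Lemma 2 gives $\hat V_r(n)\ge y_n$, except with probability at most

$$\exp\left(-\frac{n^{\lambda/2}}{4(2+\log_2n)}\right).\qquad\square$$

*Proof of Corollary 1.* Almost surely the root has a child with action *enter*. Let $w$ be the first one. By Lemma 6(b) with $m=n$ and the Borel–Cantelli lemma, almost surely $\hat V_w(m)\ge\delta+2\delta^2$ for all large $m$. For the finitely many other values of $m$, the exploration term tends to infinity with $t$. So the score of $w$ is at least $\delta+2\delta^2$ at all large times $t$.

A *safe* child selected at such a time has at most $t^e\delta^{-4}$ previous visits. After $n$ episodes, all *safe* children thus have $O(n^e)$ visits each, and $O(n^{\alpha+e})=o(n)$ visits together. The most visited child has at least $n^{1-\alpha}$ visits, and $1-\alpha>e$. For large $n$ its action is therefore *enter*. □

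*Proof of Theorem 2.* Let $\lambda=\min(\alpha,e,1-\alpha-e)$ and $N=8^{1/\beta}$. A play node has at most 8 leaves during its first $\lfloor N\rfloor$ visits. So (7) holds with $y=1$ and $q=\delta^8$. For small $\beta$ we have $\beta\le1-\lambda$ and $N\ge N_*(\lambda,q)$. Lemma 6(a) gives

$$\hat V_r(n)\ge1-(\kappa+4)\,8^{-\mu^2/\beta}\quad\text{e.s. in }n,$$

and the right side tends to 1 as $\beta\to0$. □

## 8 Consistency with Vanishing Action Widening

We now prove Theorem 3. The MDP and the schedule are arbitrary, subject to the termination hypothesis.

### 8.1 PUCT Does Not Underestimate in the Limit

**Lemma 7.** *Every decision node $z$ satisfies $\liminf_n\hat V_z(n)\ge V^*(z)$ almost surely.*

*Proof.* We prove the bound with $V_H$ in place of $V^*$, by induction on $H$, for all states and depths. It is trivial for $H=0$ and for leaves. Assume it for $H$.

Let $w=(z,a)$ be a random node. After $m$ visits it has $k=\lfloor m^\beta\rfloor$ children. Their weights $c_j^\beta(m)/m$ sum to 1 and are at most $(1+o(1))/k$ by Lemma 1. So the total variation distance between these weights and the uniform ones tends to 0.

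Fix $t_0$, and put $Y_j=\inf_{t\ge t_0}\hat V_j(t)$. The children with fewer than $t_0$ visits have total weight $o(1)$. Hence

$$\hat V_w(m)\ge\frac1k\sum_{j\le k}Y_j-o(1).$$

Apply the strong law of large numbers, and let $t_0\to\infty$. By monotone convergence and the induction hypothesis, $\liminf_m\hat V_w(m)\ge\int V_H\,dP(\cdot|z,a)$ almost surely.

For every $\varepsilon>0$, almost surely some child of $z$ has $\int V_H\,dP(\cdot|z,a)>V_{H+1}(z)-\varepsilon$. For all large $n$, Lemma 2 applies to this child with $y=V_{H+1}(z)-\varepsilon$. □

### 8.2 Overestimation Requires a Choice at a Rarely Visited Node

The next proof uses the split of [2] into rarely and often visited children.

**Lemma 8 (One layer adds a small error).** *Let $z$ be a non-leaf decision node of depth $d$, and let $0<\nu\le\beta(1-\alpha)/6$. Let $b\ge0$, and let $n,t_0\ge1$ be integers. Suppose that, for all states $z'$ at depth $d+1$,*

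$$\mathbb E\hat V_{z'}(t)\le\varphi(z')+b\qquad(t_0\le t\le4n^{1-\beta}).$$

*Then, with probability at least $1-n^2\exp(-n^\nu/2)$,*

$$\hat V_z(n)\le B\varphi(z)+b+2n^{-\nu}+(t_0-1)\,n^{-(1-\alpha)(1-\beta)/2}.$$

*Proof.* Fix a child $w$ and an integer $m\in[n^{(1-\alpha)/2},n]$. Given the action of $w$, the variable $\hat V_w(m)$ is a weighted average of independent variables in $[0,1]$. For almost every action its mean is at most $B\varphi(z)+b+(t_0-1)m^{\beta-1}$.

The weights are deterministic and at most $4m^{-\beta}\le4n^{-3\nu}$. By Hoeffding's inequality, $\hat V_w(m)$ exceeds its mean by more than $n^{-\nu}$ with probability at most $\exp(-n^\nu/2)$. Take a union bound over at most $n^2$ pairs $(w,m)$. The children of $z$ with fewer than $n^{(1-\alpha)/2}$ visits have total weight at most $n^{-(1-\alpha)/2}\le n^{-\nu}$. □

**Definition 3 (Induction property $Up(\varphi,b,d)$).** For decision nodes of depth $d$,

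$$\limsup_n\ \sup_z\big(\mathbb E\hat V_z(n)-\varphi(z)\big)\le b,$$

where the supremum is over all states.

Suppose that $Up(\varphi,b,d+1)$ holds. For each $\varepsilon>0$, Lemma 8 applies with $b+\varepsilon$ and a large fixed $t_0$. This gives $Up(B\varphi,b,d)$. By the Borel–Cantelli lemma, it also gives $\limsup_n\hat V_z(n)\le B\varphi(z)+b$ almost surely at depth $d$. Consequently, for $D\ge1$,

$$Up(\varphi,b,D)\ \Longrightarrow\ \limsup_n\hat V_r(n)\le B^D\varphi(r)+b\quad\text{almost surely.}\tag{9}$$

*Proof of Theorem 3.* The property $Up(U_0,0,D)$ holds trivially for every $D$. Together with (9) and Lemma 7, this proves (1).

For (2), take $\nu=\lambda^2/6$. Choose $M_0(\lambda)$ such that $4n^{1-\lambda}\le n/2$ and $n^2\exp(-n^\nu/2)\le n^{-\nu}$ for $n\ge M_0$. Fix $D\ge1$, and let

$$M=\inf_{d\ge D}2^{1/\alpha_d}.$$

Suppose first that $M\ge M_0$. We claim that every decision node $z$ of depth at least $D$ satisfies, for all $n\ge1$,

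$$\mathbb E\hat V_z(n)\le V^*(z)+b(n),\qquad b(n)=\frac3{2^\nu-1}\max\big(0,\ (M/2)^{-\nu}-n^{-\nu}\big).\tag{10}$$

If $n<M$, no decision node in the subtree of $z$ acquires a second child during the first $n$ visits. The child indices followed by each episode then do not depend on any sample. So each episode is distributed as a play with actions drawn from the sampler. The expected reward that such a play collects within $H$ steps is at most $V_H(z)$, for every $H$. This gives (10).

If $n\ge M$, we use induction on $n$, simultaneously at all depths from $D$ on. The claim is trivial for leaves. For other nodes, Lemma 8 applies with $\varphi=V^*$, $t_0=1$ and $b=b(n/2)$. It gives

$$\mathbb E\hat V_z(n)\le V^*(z)+b(n/2)+3n^{-\nu}=V^*(z)+b(n).$$

This proves (10), and hence $Up(V^*,CM^{-\nu},D)$ for a constant $C=C(\lambda)$. Taking $C\ge M_0^\nu$ makes this property trivially true when $M<M_0$ as well. Since $BV^*=V^*$, (9) yields $\limsup_n\hat V_r(n)\le V^*(r)+CM^{-\nu}$ almost surely. As $D\to\infty$, $M^{-\nu}$ tends to $2^{-\nu/\bar\alpha}$, which proves (2). □

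## 9 Conclusion

The bounded horizon in [2] cannot simply be removed. For every constant schedule, PUCT overestimates the value of a process in which all actions are optimal and the only choice is when to play a lottery. The failure also occurs without cycles, and it can change the recommended action.

The error is created at nodes with enough visits to compare several actions, but too few to average out the transitions that they reuse. With a bounded horizon, the weight of such nodes vanishes. With an unbounded horizon, the search can follow them to ever greater depths. Letting $\alpha_d$ tend to zero in a regular schedule, however slowly, removes the error, because a deep node then needs many visits before it gets a second action.

Three limitations remain. (i) The constants of Theorem 1 are very small, and we do not know the size of the worst error for usual coefficients such as $\alpha=\beta=\frac12$. (ii) Corollary 2 does not cover schedules with $\liminf\alpha_d=0<\limsup\alpha_d$, nor those with $\beta_d\to0$. (iii) We analysed the algorithm of [2], with ties going to the oldest child. Our proofs do not cover variants with logarithmic exploration or with a random choice among old successors.

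## References

1. P. Ashok, T. Brázdil, J. Křetínský, and O. Slámečka. Monte Carlo tree search for verifying reachability in Markov decision processes. In *ISoLA*, 2018.
2. D. Auger, A. Couëtoux, and O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. In *ECML PKDD*, 2013.
3. T. Brázdil, K. Chatterjee, M. Chmelík, V. Forejt, J. Křetínský, M. Kwiatkowska, D. Parker, and M. Ujma. Verification of Markov decision processes using learning algorithms. In *ATVA*, 2014.
4. P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In *UAI*, 2007.
5. A. Couëtoux, J.-B. Hoock, N. Sokolovska, O. Teytaud, and N. Bonnard. Continuous upper confidence trees. In *LION*, 2011.
6. T. Dam. Power mean estimation in stochastic continuous Monte Carlo tree search. In *ICML*, 2025. arXiv:2609.06489.
7. L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.
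8. D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.
9. W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.
10. W. Mao, K. Zhang, Q. Xie, and T. Başar. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. In *NeurIPS*, 2020.
11. L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
12. D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
13. J. E. Smith and R. L. Winkler. The optimizer's curse: skepticism and postdecision surprise in decision analysis. *Management Science*, 52(3), 2006.
14. Z. Sunberg and M. Kochenderfer. Online algorithms for POMDPs with continuous state, action, and observation spaces. In *ICAPS*, 2018.
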